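# On the Memory Cost of Conditioning Consistency in Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural processes compress a context set into a summary and predict from it. They violate conditioning consistency, and recent work bounds the violation for conditional neural processes (CNPs) by $O(1/n^2)$ in the context size $n$. We show that no architecture or training objective can remove the violation while retaining both accuracy and compression. Our tasks are regression with a single noisy neuron in $D$ dimensions, with $n$ a sufficiently large polynomial in $D$. A CNP learns these tasks at rate $D/n$ using $O(D\log n)$ bits. Every consistent neural process that learns at this rate needs $nD^{1-o(1)}$ bits, nearly the size of the raw context. We then determine the trade-off exactly. With $D^\kappa$ bits, for non-integer $\kappa>1$, the smallest possible inconsistency is $(\gamma_{\lfloor\kappa\rfloor}+o(1))D/n^2$, where the constants $\gamma_j$ are explicit and positive. A CNP with mean aggregation attains this value.

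## 1 Introduction

A neural process (Garnelo et al., 2018a;b) is meant to do two things. It should update its predictions as a stochastic process does, by conditioning. It should also be cheap, which in the original design means keeping only a small summary of the data. Existing models achieve the first goal only approximately.

Young (2026a) quantified the shortfall. For CNPs with bounded encoders and Lipschitz decoders, the conditioning consistency gap is $O(1/n^2)$, and some CNPs attain this rate. This describes the worst CNP. It leaves open how consistent the best neural process can be, and that paper asks in particular about latent variables, attention and regularization. Is inconsistency a defect of present designs, or must an accurate model with a small summary be inconsistent?

We prove that it must, already for tasks as simple as $y=\tanh(w\cdot x)+\text{noise}$ with $w\in\mathbb R^D$. We measure inconsistency by the swap gap $\Gamma_n$, which compares the two orders in which a model can absorb two new points. It vanishes for every Bayesian predictor, and it bounds from below the conditioning error of any joint distribution a model might supply. For $n$ polynomial in $D$, we show that a neural process with $m$ bits of memory and $\Gamma_n=o(D/n^2)$ has risk at least of order $\min\{1,D^{2-\epsilon}/m\}$, for every $\epsilon>0$. Learning at the parametric rate $D/n$ therefore takes $nD^{1-o(1)}$ bits. This is tight up to the $D^{o(1)}$ factor.

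We also find the best consistency available at smaller memory. Fix an integer $j\ge1$ and $j<\kappa<j+1$, and let $n$ be a sufficiently large power of $D$. Among all neural processes with $D^\kappa$ bits and risk $O(D/n)$,

$$\inf\Gamma_n=\Big(\frac{F}{F_j}-1+o(1)\Big)\frac{D}{n^2}.$$

Here $F$ is the Fisher information of the neuron, and $F_j<F$ is the part of it captured by features of degree at most $j$ in $x$. The $1/n^2$ rate is thus unavoidable, and mean aggregation already achieves the optimal constant.

The obstruction comes from a symmetry. In a consistent model, one point affects the prediction of a second exactly as the second affects the prediction of the first. An accurate prediction contains high-degree features of the target input, which the decoder can select once it knows the task. By symmetry the model must respond to the same features of each context point. An order-invariant summary would have to select them before it knows the task, and there are too many candidates to store.

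## 2 Related Work

The closest work is Young (2026a), described above. Young (2026b;c) studies what finite representations can express and what they lose when approximating Gaussian processes. Bruinsma et al. (2023) discuss the order dependence of autoregressive CNPs, and Mlodozeniec et al. (2024) and Mortimer et al. (2026) measure order dependence in trained predictors. The two-step symmetry behind our gap is part of the characterization of exchangeability by Fortini et al. (2000). Kim (2026) studies the same log-ratio in diffusion language models under the name curl.

By the Darmois–Koopman–Pitman theorem, regular models with exact sufficient statistics of fixed dimension are exponential families (Koopman, 1936). That theorem concerns exact inference in a prescribed model, whereas a neural process may imitate any model, approximately. Indeed, approximately sufficient statistics of logarithmic size exist if they may be computed from the whole sample at once (Hayashi & Tan, 2018). Space lower bounds are known for approximating the logistic loss on worst-case data (Munteanu et al., 2018), and for problems in which learning itself needs large memory (Raz, 2018; Brown et al., 2022). Our data are random and our tasks are learnable with little memory, so the cost is due to consistency. To our knowledge, no memory lower bound of this kind was known.

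Our proofs borrow several tools. We integrate by parts over the task as in the van Trees inequality (Gill & Levit, 1995). Lemma 4 adapts the bound on the Fisher information of quantized samples by Barnes et al. (2020), using the paired samples of Steinke & Zakynthinou (2020). Our optimal CNP combines polynomial summaries, as used for generalized linear models by Huggins et al. (2017), with the classical one-step estimator.

## 3 Setup

An observation is a pair $z=(x,y)$ with $y\in\mathbb R$. A context $C$ is a finite multiset of observations, and $C+z$ denotes $C$ with $z$ added. All maps are assumed measurable.

**Definition 1** (Neural Process). *A neural process assigns a positive density $q(y\mid x;C)$ to each context $C$ and input $x$. We write $\ell(z\mid C)=\log q(y\mid x;C)$. It is a CNP of dimension $d$ if*

$$q(\cdot\mid x;C)=\mathcal N\big(\mu(x,r_C),\sigma(x,r_C)^2\big),\qquad r_C=\frac1{|C|}\sum_{z\in C}h(z)\in\mathbb R^d.$$

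Invariance to the order of the context is part of this definition. A general neural process need not be Gaussian, smooth or efficiently computable.

**Definition 2** (Memory). *A neural process uses $m\ge1$ bits at context size $n$ if for each $k\le n$ there is a map $S_k$, taking at most $2^m$ values, with the following property. Whenever $|C|=k$ and $|C'|=n-k$, the predictions from $C\cup C'$ depend on $C$ only through $S_k(C)$.*

Any order-invariant model that can read its context one point at a time into an $m$-bit state satisfies Definition 2. This covers sum, mean and max pooling at finite precision, latent neural processes built on such pooling, and attention with fixed learned queries (Feng et al., 2024). For full attention, $m$ is the size of the stored context.

**Definition 3** (Single-Neuron Tasks). *Fix $g\in C^2(\mathbb R)$ such that $g,g',g''$ are bounded and $\mathbb E_{t\sim\mathcal N(0,1)}\,g'(t)\ne0$, for example $g=\tanh$. A task is a uniformly random unit vector $w\in\mathbb R^D$. Given $w$, observations are independent with law $P_w$, under which $x$ is uniform on the sphere of radius $\sqrt D$ and $y\sim\mathcal N(g(w\cdot x),1)$.*

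Let $\varphi$ be the standard normal density, and put $p(y\mid t)=\varphi(y-g(t))$ and $p_w(z)=p(y\mid w\cdot x)$. Since $g$ is bounded and nonconstant, $g'$ is not a polynomial.

## 4 The Swap Gap

We use the conditioning requirement of Young (2026a), but allow any joint distribution.

**Definition 4** (Conditioning Consistency). *A neural process is conditioning consistent if there are joint densities $Q(y,y'\mid x,x';C)$, invariant under exchanging the two targets, such that*

$$q(y'\mid x';C+z)=\frac{Q(y,y'\mid x,x';C)}{q(y\mid x;C)}.$$

This holds exactly when the following log-ratio vanishes:

$$\delta(z,z';C)=\ell(z\mid C)+\ell(z'\mid C+z)-\ell(z'\mid C)-\ell(z\mid C+z').$$

**Definition 5** (Swap Gap and Risk). *Draw a task $w$, draw $z,z',z_1,\dots,z_n$ independently from $P_w$, and let $C_k=\{z_1,\dots,z_k\}$. The swap gap and the risk are*

$$\Gamma_n=\tfrac12\mathbb E\,\delta(z,z';C_{n-1})^2,\qquad R_n=\tfrac12\mathbb E\big(\ell(z\mid C_n)-\log p_w(z)\big)^2.$$

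*The update size and the prediction variance are*

$$\Delta_n=\tfrac12\mathbb E\big(\ell(z\mid C_n)-\ell(z\mid C_{n-1})\big)^2,\qquad V_n=\tfrac12\mathbb E\operatorname{Var}\big(\ell(z\mid C_n)\,\big|\,w,z\big).$$

Our lower bounds involve $V_n$. The bias–variance decomposition and the Efron–Stein inequality give

$$V_n\le\min\{R_n,\ n\Delta_n\}.\tag{1}$$

**Remark 1** (Relation to KL Divergence). *Consider Gaussian predictions with bounded means, and with variances bounded above and away from zero. The KL divergence and the mean squared log-ratio are then both comparable to the squared difference of parameters. Hence $R_n$ is within constant factors of the excess log loss, and $\Delta_n$ is within constant factors of the average of Young's gap.*

**Remark 2** (Choice of Joint). *Suppose a model supplies a symmetric joint $Q$, perhaps through a latent variable. Let $v(z,z')$ be the log-ratio of the two sides in Definition 4. Then $\delta=v(z,z')-v(z',z)$, so $\frac12\mathbb Ev^2\ge\Gamma_n/4$. A lower bound on $\Gamma_n$ therefore applies to every choice of joint. The factorized joint gives $\Delta_n\ge\Gamma_n/4$.*

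## 5 Results

Throughout, $D$ is sufficiently large and $n\ge2$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that may depend on $g$ and on the fixed parameters of a statement, but not on $D$, $n$, $m$ or the neural process.

Given $w$, write $t=w\cdot x$ and $x^\perp=x-tw$. The variable $t$ has density proportional to $(1-t^2/D)_+^{(D-3)/2}$, and each of its moments is bounded uniformly in $D$. Given $(t,y)$, the vector $x^\perp$ is uniform on the sphere of radius $\sqrt{D-t^2}$ in $w^\perp$.

Multiplying the density of $t$ by $(D-t^2)/(D-1)$ gives a probability density $\omega_D$. It satisfies $\omega_D(t)\lesssim e^{-t^2/4}$ and converges pointwise to $\varphi$. For functions of $(t,y)$, define

$$\langle f_1,f_2\rangle_D=\iint f_1f_2\;p(y\mid t)\,\omega_D(t)\,dt\,dy.$$

We use bold letters for the vectors $\mathbf f(z)=f(t,y)\,x^\perp$. Given $w$, they have mean zero and

$$\mathbb E\big[\mathbf f_1(z)\mathbf f_2(z)^\top\mid w\big]=\langle f_1,f_2\rangle_D\,(\mathrm{Id}-ww^\top).\tag{2}$$

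Let $s(t,y)=(y-g(t))g'(t)$. Then $\mathbf s(z)$ is the gradient of $\log p_w(z)$ on the unit sphere.

We test a neural process against functions that are orthogonal to low-degree polynomials.

**Definition 6** (Probe). *A probe of order $j\ge1$ is a function $\beta(t,y)$, continuously differentiable in $t$ and possibly depending on $D$, such that:*

1. *$\beta=0$ when $|y|>M$, for a fixed $M>0$;*
2. *$|\beta|+|\partial_t\beta|\lesssim(1+|t|)^j$;*
3. *$\int\beta(t,y)\,t^k\,\omega_D(t)\,dt=0$ for all $y$ and all $0\le k<j$.*

Given a probe, put $b=\beta/p(y\mid t)$ and $\Phi_w(z)=2M\beta(t,y)x^\perp$. Let $P_0$ be the law under which $x$ is uniform on the input sphere and $y$ is independent and uniform on $[-M,M]$. Comparing densities gives

$$\mathbb E_{P_w}[f(z)\mathbf b(z)]=\mathbb E_{P_0}[f(z)\Phi_w(z)].\tag{3}$$

We regard $\Phi(z):w\mapsto\Phi_w(z)$ as an element of the Hilbert space $\mathcal H$ of square-integrable $\mathbb R^D$-valued functions of the task. It satisfies $\mathbb E_{P_0}\Phi=0$ and $\|\Phi(z)\|^2\lesssim D$ for every $z$. How much an $m$-bit summary can retain about these features is measured by

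$$G=\sup_{k\le n}\ \sup_S\ \mathbb E\,\Big\|\mathbb E\Big[\sum_{i\le k}\Phi(z_i)\ \Big|\ S(z_1,\dots,z_k)\Big]\Big\|^2,$$

where the $z_i$ are independent with law $P_0$ and $S$ takes at most $2^m$ values. The next lemma links consistency, accuracy and memory.

**Lemma 1** (Reciprocity). *Fix a probe, and let $W=\|b\|_D^2\|s\|_D^2-\langle b,s\rangle_D^2$. Every neural process using $m$ bits, with $\Gamma_n$ and $R_n$ finite, satisfies*

$$(D-1)\,|\langle b,s\rangle_D|\le n\sqrt{(D-1)W\,\Gamma_n}+O\big(D\sqrt{R_n}\big)+O\big(\sqrt{V_nG}\big).$$

*Proof.* Define

$$T_1=n\,\mathbb E\big[\ell(z'\mid C_{n-1}+z)\;\mathbf s(z)\cdot\mathbf b(z')\big],\qquad T_2=n\,\mathbb E\big[\ell(z\mid C_{n-1}+z')\;\mathbf s(z)\cdot\mathbf b(z')\big].$$

*Step 1: consistency makes $T_1$ and $T_2$ close.* The two log densities above are square-integrable, and so is $\delta$. Hence so is $\ell(z\mid C_{n-1})-\ell(z'\mid C_{n-1})$. This difference is orthogonal to $\mathbf s(z)\cdot\mathbf b(z')$, because each factor has mean zero given $w$. Since $\delta$ is antisymmetric in $(z,z')$,

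$$T_1-T_2=n\,\mathbb E[\delta\;\mathbf s(z)\cdot\mathbf b(z')]=\frac n2\,\mathbb E[\delta\,\Theta],\qquad\Theta=\mathbf s(z)\cdot\mathbf b(z')-\mathbf b(z)\cdot\mathbf s(z').$$

By (2), $\mathbb E\Theta^2=2(D-1)W$. The Cauchy–Schwarz inequality gives $|T_1-T_2|\le n\sqrt{(D-1)W\Gamma_n}$.

*Step 2: accuracy determines $T_1$.* Let $e=\ell(z'\mid C_n)-\log p_w(z')$. By order invariance,

$$T_1=\mathbb E\Big[e\;\mathbf b(z')\cdot\sum_{i\le n}\mathbf s(z_i)\Big].$$

The subtracted term $\log p_w(z')$ contributes nothing, since the scores have mean zero given $(w,z')$.

Hold the data fixed, and consider the function $\Pi(w)=\prod_ip_w(z_i)$ and the tangent vector field $X(w)=p_w(z')\mathbf b(z')=\beta(t',y')x'^\perp$. On the unit sphere,

$$\nabla\Pi=\Pi\sum_i\mathbf s(z_i),\qquad\nabla e=-\mathbf s(z'),\qquad\operatorname{div}X=(D-t'^2)\,\partial_t\beta-(D-1)\,t'\beta.$$

The second identity holds because the neural process sees the data but not $w$. The divergence theorem gives

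$$\int e\,X\cdot\nabla\Pi\,dw=\int\Pi\,X\cdot\mathbf s(z')\,dw-\int\Pi\,e\operatorname{div}X\,dw.$$

Since $g$ is bounded, $p(y\mid t)$ is bounded below on $|y|\le M$. Thus $\operatorname{div}X/p_w(z')$ has $L^2$ norm $O(D)$, and all three terms are absolutely integrable over the data by Cauchy–Schwarz. Integrating and using (2),

$$T_1=(D-1)\langle b,s\rangle_D+O\big(D\sqrt{R_n}\big).$$

*Step 3: small memory makes $T_2$ small.* Let $\bar\ell_w(z)=\mathbb E[\ell(z\mid C_n)\mid w,z]$, and define

$$\psi_w(C)=\mathbb E_{z\sim P_w}\big[(\ell(z\mid C)-\bar\ell_w(z))\,\mathbf s(z)\big].$$

Order invariance and $\mathbb E[\mathbf b\mid w]=0$ give $T_2=\sum_i\mathbb E[\psi_w(C_n)\cdot\mathbf b(z_i)]$. Applying Cauchy–Schwarz and (2) in the direction of $\psi_w(C_n)$ gives $\mathbb E|\psi_w(C_n)|^2\le2\|s\|_D^2V_n\lesssim V_n$.

There is a constant $\alpha\in(0,1)$ such that $P_w\ge\alpha P_0$ for all $w$. We may therefore generate the context as follows. Form a set $Z$ by including each index independently with probability $\alpha$. Draw $z_i$ from $P_0$ if $i\in Z$, and from $(P_w-\alpha P_0)/(1-\alpha)$ otherwise. Given $w$ and the event $i\in Z$, the other points still have law $P_w$. Hence (3) gives

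$$T_2=\frac1\alpha\,\mathbb E\Big[\psi_w(C_n)\cdot\sum_{i\in Z}\Phi_w(z_i)\Big].$$

Given $Z$, the points indexed by $Z$ are independent of the task and the remaining points. By Definition 2, $\psi_w(C_n)$ depends on them only through their summary $S_{|Z|}$. We can thus replace $\sum_{i\in Z}\Phi(z_i)$ by its conditional expectation given $Z$ and that summary. This conditional expectation is independent of $w$, and its mean squared norm in $\mathcal H$ is at most $G$. Cauchy–Schwarz gives $|T_2|\lesssim\sqrt{V_nG}$.

The three steps together prove the lemma. □

To bound $G$, we first show that $\Phi$ has small variance in every direction.

**Lemma 2** (Spread of Probe Features). *Fix a probe of order $j$. For every $y$ and every unit vector $u\in\mathcal H$, the function $f_{u,y}(x)=\langle u,\Phi(x,y)\rangle$ on the input sphere is orthogonal to all polynomials of degree at most $j$. Moreover, $\mathbb E_xf_{u,y}^2\lesssim D^{-j}$.*

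*Proof.* Fix $y$ and define $\mathcal Af=\mathbb E_x[f(x)\Phi(x,y)]$, so that $f_{u,y}=\mathcal A^*u$.

For fixed $w$, a polynomial $f$ of degree at most $j$ is a sum of terms $t^iP(x^\perp)$, with $P$ homogeneous of some degree $k\le j-i$. The conditional mean of $P(x^\perp)x^\perp$ given $t$ is zero for even $k$. For odd $k$ it is a constant vector times $(D-t^2)^{(k+1)/2}$. Thus $\mathbb E[f(x)x^\perp\mid t]$ is $D-t^2$ times a vector polynomial of degree less than $j$. The third probe condition gives $\mathcal Af=0$, which proves the first claim.

The kernel $\langle\Phi(x,y),\Phi(x',y)\rangle$ of $\mathcal A^*\mathcal A$ is rotation invariant. By the Funk–Hecke theorem, this operator acts as a nonnegative scalar on the spherical harmonics of each degree. The scalar is zero in degrees up to $j$, and each remaining space has dimension $\gtrsim D^{j+1}$. The trace is $\mathbb E_x\|\Phi(x,y)\|^2\lesssim D$. Hence $\|\mathcal A\|_{\rm op}^2\lesssim D^{-j}$. □

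Let $\pi_j$ be the orthonormal polynomial of degree $j$ for $\omega_D$. The moments of $\omega_D$ converge to Gaussian moments, so the coefficients of $\pi_j$ converge to those of the normalized Hermite polynomial $H_j$. Therefore

$$\beta(t,y)=y\,\mathbf 1_{|y|\le1}\,\pi_j(t)\tag{4}$$

is a probe of order $j$. One observation has $\|\Phi(z)\|^2$ of order $D$, and the next lemma shows that retaining this much costs nearly $D$ bits.

**Lemma 3** (Summaries of High-Degree Features). *Fix $A\ge1$, $\epsilon\in(0,1)$ and an integer $j\ge(4A+1)/\epsilon$. For the probe (4) and $n\le D^A$, we have $G\lesssim mD^\epsilon$.*

*Proof.* The function $f_{u,y}$ is a polynomial of degree at most $j+1$. By Lemma 2 it is a spherical harmonic of degree $j+1$. Hypercontractivity on the sphere (Beckner, 1992) states that a spherical harmonic $f$ of degree $k$ satisfies $\|f\|_\nu\le(\nu-1)^{k/2}\|f\|_2$ for $\nu\ge2$.

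Take $\nu=c_0D^{1-\epsilon}$. Since $\epsilon(j+1)\ge2A+1$,

$$\|f_{u,y}\|_\nu\lesssim\nu^{(j+1)/2}D^{-j/2}\le c_0^{(j+1)/2}D^{-A}.$$

For a small enough constant $c_0$, Markov's inequality gives $P_0(|\langle u,\Phi\rangle|>1/n)\le\exp(-\nu)$ for every unit vector $u$.

Draw $k\le n$ points from $P_0$, and let $N_u$ count those with $|\langle u,\Phi(z_i)\rangle|>1/n$. Then

$$\mathbb E\exp(\nu N_u/2)\le\big(1+\exp(-\nu/2)\big)^n\le2.$$

Given a summary $S$, let $U$ be the unit vector in the direction of $\mathbb E[\sum_i\Phi(z_i)\mid S]$, or a fixed unit vector if this is zero. Since $U$ takes at most $2^m$ values, $\mathbb E\exp(\nu N_U/2)\le2^{m+1}$. Jensen's inequality gives $\mathbb EN_U\lesssim m/\nu$.

Let $Y^2=\sum_{i\ne i'}\langle\Phi(z_i),\Phi(z_{i'})\rangle^2$. Lemma 2 gives $\mathbb EY^2\lesssim n^2D^{1-j}$. The Gram matrix of the $\Phi(z_i)$ has operator norm at most $O(D)+Y$, so $\sum_i\langle U,\Phi(z_i)\rangle^2\lesssim D+Y$.

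In the sum $\sum_i\langle U,\Phi(z_i)\rangle$, the terms of size at most $1/n$ contribute at most $1$. Applying Cauchy–Schwarz to the other $N_U\le n$ terms,

$$\mathbb E\Big\langle U,\sum_i\Phi(z_i)\Big\rangle^2\lesssim1+\mathbb E[N_U(D+Y)]\lesssim1+\frac{mD}{\nu}+n^2D^{(1-j)/2}\lesssim mD^\epsilon.$$

By conditional Jensen, the left side is at least $\mathbb E\|\mathbb E[\sum_i\Phi(z_i)\mid S]\|^2$. □

**Theorem 1** (Memory Cost of Consistency). *For every $A\ge1$ and $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $D$ and all $n\le D^A$. If a neural process uses $m$ bits and satisfies $\Gamma_n\le cD/n^2$ and $R_n\le c$, then*

$$m\,V_n\ge c\,D^{2-\epsilon}.$$

*In particular, if also $R_n\le KD/n$ or $\Delta_n\le KD/n^2$, then*

$$m\ge\frac cK\,n\,D^{1-\epsilon}.$$

*Proof.* Since $g'$ is bounded and is not a polynomial, it has infinitely many nonzero Hermite coefficients. Choose $j\ge(4A+1)/\epsilon$ with $\int H_jg'\varphi\ne0$, and use the probe (4). Integrating over $y$ gives

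$$\langle b,s\rangle_D=\frac23\int\pi_j\,g'\,\omega_D\ \longrightarrow\ \frac23\int H_j\,g'\,\varphi\ne0.$$

Also $W\lesssim1$. Lemmas 1 and 3 now give

$$D\lesssim\sqrt c\,D+\sqrt{mV_nD^\epsilon},$$

with an implied constant independent of $c$. Taking $c$ small proves the first claim. The second follows from (1). □

Real-valued representations do not escape the bound when the encoder is bounded and the decoder is Lipschitz.

**Corollary 1** (Dimension of Consistent CNPs). *Fix $A\ge1$ and $\epsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $D$ and all $n\le D^A$. Consider a CNP of dimension $d$ for which $\|h\|$, $|\mu|$, $1/\sigma$ and the Lipschitz constants of $\mu(x,\cdot)$ and $\sigma(x,\cdot)$ are at most $D^A$. If $\Gamma_n\le cD/n^2$, $R_n\le c$ and $V_n\le KD/n$ with $K\ge1$, then $d\ge cnD^{1-\epsilon}/K$.*

*Proof.* We may assume $d\le nD$. The log density is Lipschitz in $r$ with constant $D^{O(A)}(1+y^2)$. Round the coordinates of $h$ to a grid of mesh $D^{-A'}$. For a large constant $A'$, every log density changes by at most $1/(nD)$ in $L^2$. Hence $\sqrt{\Gamma_n}$, $\sqrt{R_n}$ and $\sqrt{V_n}$ change by $O(1/(nD))$. The sum of the rounded features uses $O(d\log D)$ bits. Apply Theorem 1 with $\epsilon/2$. □

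We next find the smallest gap available at a given memory. The answer depends on the following constants.

**Definition 7** (Low-Degree Information). *Let $t\sim\mathcal N(0,1)$ and $y\sim\mathcal N(g(t),1)$. For each $y$, let $a_j(\cdot,y)$ be the least-squares approximation of $s(\cdot,y)$ by polynomials of degree less than $j$, under the conditional law of $t$ given $y$. Define*

$$F=\mathbb Es^2,\qquad F_j=\mathbb Ea_j^2,\qquad\gamma_j=\frac F{F_j}-1.$$

These constants satisfy $0<\gamma_j<\infty$ for every $j\ge1$. Indeed, $F_j\ge F_1>0$ because $\mathbb E[ys]=\mathbb Eg'\ne0$. If $F_j=F$, then $s(\cdot,y)$ would be a polynomial for almost every $y$, and subtracting its values at two such $y$ would make $g'$ a polynomial. Polynomials are dense in each conditional $L^2$ space, so $\gamma_j\downarrow0$.

The optimal probe is not a polynomial, so we need a bound on $G$ that holds for all probes.

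**Lemma 4** (Summaries of General Probes). *For every probe of order $j$,*

$$G\lesssim m\,\big(nD^{-j}+D\log n\big).$$

*Proof.* For $i\le k$, draw independent points $z_i^+,z_i^-$ from $P_0$ and independent uniform signs $\eta_i$. Put

$$z_i=z_i^{\eta_i},\qquad v_i=\Phi(z_i^+)-\Phi(z_i^-),\qquad Y=\sum_i\eta_iv_i,\qquad\Lambda=\Big\|\sum_iv_i\otimes v_i\Big\|_{\rm op}.$$

The unselected points are independent of $S=S(z_1,\dots,z_k)$, so $\mathbb E[\sum_i\Phi(z_i)\mid S]=\mathbb E[Y\mid S]$.

Condition on the pairs. For a unit vector $u$ we have $\mathbb E\exp(\lambda\langle u,Y\rangle)\le\exp(\lambda^2\Lambda/2)$. For an event $E$ of probability $\theta>0$, Jensen's inequality then gives

$$\lambda\,\langle u,\mathbb E[Y\mid E]\rangle\le\lambda^2\Lambda/2+\log(1/\theta).$$

Optimizing over $u$ and $\lambda$ yields $\|\mathbb E[Y\mid E]\|^2\le2\Lambda\log(1/\theta)$. Average over the values of $S$, whose entropy is at most $m\log2$. Removing the conditioning by Jensen's inequality,

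$$\mathbb E\|\mathbb E[Y\mid S]\|^2\le(2\log2)\,m\,\mathbb E\Lambda.$$

Rudelson's inequality (Rudelson, 1999), applied in the span of the at most $n$ vectors $v_i$, states that

$$\mathbb E_\eta\Big\|\sum_i\eta_i\,v_i\otimes v_i\Big\|_{\rm op}\lesssim\sqrt{\log n}\ \max_i\|v_i\|\ \Lambda^{1/2}.$$

Lemma 2 gives $\|\mathbb E\,v_i\otimes v_i\|_{\rm op}\lesssim D^{-j}$. By symmetrization, $\mathbb E\Lambda\lesssim nD^{-j}+\sqrt{D\log n}\,\sqrt{\mathbb E\Lambda}$. Solving for $\mathbb E\Lambda$ completes the proof. □

**Theorem 2** (Swap Gap at Given Memory). *For every integer $j\ge1$ and every $\gamma\in(0,\gamma_j)$ there is $c>0$ such that the following holds for all large $D$ and all $n$. If a neural process uses $m$ bits and satisfies*

$$R_n\le c,\qquad m\,V_n\,\big(nD^{-j}+D\log n\big)\le cD^2,$$

*then $\Gamma_n\ge\gamma D/n^2$.*

*Proof.* Let $J=\mathbb E[(s-a_j)^2\mathbf 1_{|y|\le M}]$, under the law in Definition 7. As $M\to\infty$ we have $J\to F-F_j$. Fix $M$ such that $J/(F-J)>\gamma$.

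For $|y|\le M$, let $a^D(\cdot,y)$ be the projection of $s(\cdot,y)$ onto polynomials of degree less than $j$, for the weight $p(y\mid t)\omega_D(t)$. The Gram matrices and right-hand sides of these least-squares problems converge as $D\to\infty$, uniformly in $|y|\le M$. The limiting matrices are uniformly positive definite. Hence the coefficients of $a^D$ are bounded and converge uniformly to those of $a_j$.

Set $b=(s-a^D)\mathbf 1_{|y|\le M}$ and $\beta=b\,p(y\mid t)$. The normal equations are exactly the third probe condition, and the other two conditions are immediate. Orthogonality gives $\langle b,s\rangle_D=\|b\|_D^2\to J$. Since $\|s\|_D^2\to F$, we have $W\to J(F-J)$.

By Lemma 4, both error terms in Lemma 1 are $O(\sqrt c\,D)$. For small $c$ it follows that

$$\frac{n^2\Gamma_n}{D}\ge\frac{(J-O(\sqrt c))^2}{J(F-J)}-o(1).$$

The right side exceeds $\gamma$ when $c$ is small and $D$ is large. □

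## 6 Tightness of Bounds

The constant in Theorem 2 cannot be improved. It is attained within the class of CNPs analyzed by Young (2026a).

**Theorem 3** (An Optimal CNP). *For every integer $j\ge1$ there is $A_j$ with the following property. For every $\gamma>\gamma_j$, all large $D$ and all $n\ge D^{A_j}$, there is a CNP of dimension $O(D^j)$, with a bounded encoder, a Lipschitz mean decoder and unit variance, that uses $O(D^j\log n)$ bits and satisfies*

$$\Gamma_n\le\frac{\gamma D}{n^2},\qquad R_n\le\frac{(1+\gamma)D}{2n},\qquad\Delta_n\le\frac{(1+\gamma)D}{2n^2}.$$

*Proof.* For a fixed $M$, write

$$a(t,y)=a_j(t,y)\mathbf 1_{|y|\le M}=\sum_{k<j}\alpha_k(y)t^k,\qquad\chi(y)=y\mathbf 1_{|y|\le M}.$$

The coefficients $\alpha_k$ are bounded. Put $\rho=\langle a,s\rangle_D$ and $\lambda=\mathbb E_{P_w}[\chi(y)t]$.

As $D\to\infty$, both $\rho$ and $\|a\|_D^2$ tend to $F_{j,M}=\mathbb E[a_j^2\mathbf 1_{|y|\le M}]$, and $\lambda$ tends to its Gaussian counterpart. As $M\to\infty$, these limits tend to $F_j$ and to $\mathbb E[tg(t)]=\mathbb Eg'\ne0$. Fix $M$ such that $F/F_{j,M}<1+\gamma$ and the limit of $\lambda$ is nonzero.

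*Construction.* The encoder is

$$h(x,y)=\big(\chi(y)x/\lambda,\ \alpha_0(y)x,\ \alpha_1(y)x^{\otimes2},\ \dots,\ \alpha_{j-1}(y)x^{\otimes j}\big).$$

Write a representation as $r=(r^{(0)},\dots,r^{(j)})$, and define

$$\Psi(v,r)=(\mathrm{Id}-vv^\top)\sum_{k<j}r^{(k+1)}[v^{\otimes k}],$$

where the brackets contract $k$ indices with $v$. This map is linear in $r$, and $\Psi(w,h(z))=\mathbf a(z)$.

Let $v(r)=\zeta(|r^{(0)}|)\,r^{(0)}/|r^{(0)}|$, where $\zeta$ is a fixed smooth function equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. The decoder is

$$\hat w(r)=v(r)+\Psi(v(r),r)/\rho,\qquad\mu(x,r)=g(\hat w(r)\cdot x),\qquad\sigma=1.$$

All representations lie well inside a ball of radius $O(D^{j/2})$. On this ball, the first two derivatives of $\mu$ in $r$ are $O(D^\tau)$. Here and below, $\tau$ is an exponent that depends only on $j$ and may increase from line to line. Outside the ball we first project $r$ onto it, which makes the decoder globally Lipschitz.

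*Linearization.* Let $r_w=\mathbb E_{P_w}h$. Then $r_w^{(0)}=w$ and $\Psi(w,r_w)=\mathbb E_{P_w}\mathbf a=0$, so $\hat w(r_w)=w$. Differentiating $\Psi(w,r_w)=0$ in a tangent direction $u$ and using (2),

$$\partial_v\Psi(w,r_w)[u]=-\mathbb E_{P_w}\big[\mathbf a(z)\,(\mathbf s(z)\cdot u)\big]=-\rho u.$$

The derivative of $v$ at $r_w$ takes values in $w^\perp$, so its two contributions to the derivative of $\hat w$ cancel. The derivative of $\hat w$ at $r_w$ is therefore $r'\mapsto\Psi(w,r')/\rho$. It follows that the derivative of the log density of $z'$ at $r_w$, in the direction $h(z)-r_w$, is

$$\Xi(z',z)=\mathbf s(z')\cdot\mathbf a(z)/\rho.$$

The first two derivatives of this log density are $O(D^\tau(1+|y'|))$ on the ball. Also, $r_{C_k}-r_w$ has $L^4$ norm $O(D^\tau k^{-1/2})$, and adding $z$ to $C_{n-1}$ changes the representation by $(h(z)-r_{C_{n-1}})/n$. Taylor's theorem gives, with remainders in $L^2$,

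$$\ell(z'\mid C_n)-\log p_w(z')=\frac1n\sum_{i\le n}\Xi(z',z_i)+O(D^\tau n^{-1}),$$

$$\ell(z'\mid C_{n-1}+z)-\ell(z'\mid C_{n-1})=\frac1n\,\Xi(z',z)+O(D^\tau n^{-3/2}).$$

*Rounding.* Round each coordinate of $h$ to a multiple of $n^{-2}$. Each log density changes by $O(D^\tau n^{-2})$ in $L^2$, so both expansions remain valid. For $n\ge D$, the sum of the rounded features uses $O(D^j\log n)$ bits.

*Evaluation.* The function $\Xi(z',\cdot)$ has mean zero given $(w,z')$. By (2),

$$\mathbb E\,\Xi(z',z)^2=(D-1)\frac{\|s\|_D^2\|a\|_D^2}{\rho^2},\qquad\mathbb E[\Xi(z',z)\Xi(z,z')]=D-1.$$

Take $A_j=2\tau+1$, so that the remainders are negligible. Then $2nR_n/D$ and $2n^2\Delta_n/D$ both tend to $F/F_{j,M}$. The leading term of $n\delta$ is $\Xi(z',z)-\Xi(z,z')$, so $n^2\Gamma_n/D$ tends to $F/F_{j,M}-1$. The choice of $M$ gives the three bounds. □

Theorems 2 and 3 together determine the optimal gap.

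**Corollary 2** (Exact Trade-off). *Fix an integer $j\ge1$ and constants $\kappa\in(j,j+1)$, $K>(1+\gamma_j)/2$ and $A>\max\{\kappa,A_j\}$. Let $n=\lceil D^A\rceil$. Over all neural processes that use at most $D^\kappa$ bits and have $R_n\le KD/n$,*

$$\inf\Gamma_n=\big(\gamma_j+o(1)\big)\frac D{n^2}\qquad\text{as }D\to\infty.$$

*The same formula holds when the infimum is restricted to CNPs.*

*Proof.* We have $R_n\to0$. By (1),

$$mV_n\big(nD^{-j}+D\log n\big)\le KD^{\kappa+1-j}+\frac{KD^{\kappa+2}\log n}{n}=o(D^2).$$

Thus Theorem 2 applies for every $\gamma<\gamma_j$. Theorem 3 supplies an admissible CNP for every $\gamma\in(\gamma_j,2K-1)$. □

**Remark 3** (Interpretation). *The optimal constant is a staircase in the memory exponent. Raising the memory from $D^{1.1}$ to $D^{1.9}$ bits gains nothing to leading order. The constant can drop only when there is room for another full moment tensor of the inputs, and it is positive on every step.*

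Theorem 1 is also tight, up to the factor $D^\epsilon$. Storing a rounded copy of the context suffices for exact consistency.

**Theorem 4** (Consistency with Full Memory). *For $n\ge D$ there is a conditioning consistent neural process that uses $O(nD\log n)$ bits and has $R_n=O(D\log^2n/n)$. In particular, $mV_n=O(D^2\log^3n)$.*

*Proof.* Partition the input sphere into $n^{O(D)}$ cells of positive measure and diameter at most $1/n$. Partition the line into intervals of length $1/n$ covering $[-n,n]$, together with two tails. Write $[x]$, $[y]$ and $[z]$ for the cells of an observation, and define

$$\tilde p_w(z)=P_w([y]\mid[x])\,\frac{\varphi(y)}{\int_{[y]}\varphi}.$$

Let $q$ be the posterior predictive for this likelihood under the uniform prior. It is conditioning consistent. It depends only on the cells of the context points, so it has the stated memory.

The ratio $\tilde p_w(z)/\varphi(y)$ is an average over the cell $[z]$ of the function $p_w/\varphi=\exp(yg(t)-g(t)^2/2)$. Hence $|\log(\tilde p_w/p_w)|\lesssim(1+|y|)/n$ when $|y|<n$. Using Gaussian tail bounds on the two unbounded cells, $|\log(\tilde p_w/\varphi)|\lesssim1+|y|$ everywhere. It follows that $\mathbb E\log^2(\tilde p_w/p_w)\lesssim n^{-2}$, and that $\xi=\ell(z\mid C_n)-\log\tilde p_w(z)$ satisfies $|\xi|\lesssim1+|y|$.

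The model is correctly specified for the cells. Therefore $\mathbb E\exp(\xi)=1$, and $-\mathbb E\xi$ is the mutual information $I(w;[z]\mid[z_1],\dots,[z_n])$. This does not increase with the number of conditioning points, so it is at most $I(w;C_n)/n$. Comparison with the uniform mixture over an $n^{-1/2}$-net of tasks gives $I(w;C_n)\le D\log(3\sqrt n)+O(1)$, as in Yang & Barron (1999).

Finally, $\xi^2\le2(1+|\xi|)(\exp(\xi)-1-\xi)$. Apply this where $|y|\le\log n$, and use $|\xi|\lesssim1+|y|$ elsewhere. We obtain $\mathbb E\xi^2\lesssim D\log^2n/n$. □

## 7 Discussion

Neural processes are often said to work well despite their inconsistency. On single-neuron tasks, inconsistency is what allows them to be both small and accurate. For large polynomial $n$, a CNP with $O(D\log n)$ bits has risk $O(D/n)$. Requiring consistency at the same accuracy raises the memory to $nD^{1-o(1)}$ bits.

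This limits the remedies raised by Young (2026a). Corollary 2 holds for every training procedure and every decoder, and Remark 2 extends its lower bound, up to a factor of four, to every choice of joint distribution. Within its memory and accuracy budget, latent variables, attention and regularizers cannot improve on the leading constant of the best CNP. Training can still move a given model toward that optimum. Architectures that retain the whole context avoid the obstruction.

The choice of tasks matters. Bayesian linear regression has finite sufficient statistics, so it is both consistent and compressible. Our results show that passing the linear function through one bounded nonlinearity is enough to lose this property. They concern large dimensions and large contexts, and do not give numerical guarantees in the few-shot regime.

We leave three questions open. The lower bound in Corollary 2 holds for every $A>\kappa$, but we construct the matching CNP only for sufficiently large $A$. The shape of the transition at memory near $D^j$ is also unknown. Finally, our proofs use exact invariance to the order of the context. Models such as that of Mortimer et al. (2026) give up this invariance, and it would be useful to know how much order dependence is needed to reduce the swap gap at fixed memory.
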